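\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\renewcommand{\H}{\mathcal H}
\newcommand{\HC}{\mathcal H_{\mathbb C}}
\newcommand{\E}{\mathcal E}
\newcommand{\be}{\mathbb E}
\newcommand{\bp}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}{\mathrm{av}}

\title{One-shot Averaging for Generalized Linear Models by\\
Stochastic Gradient Descent with Complex Step Sizes}
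\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributed learning in which $M$ machines each process $T$ samples
and their outputs are averaged once. For least squares, this matches the
accuracy of learning from the pooled data. For other losses, the known
guarantees rely on strong convexity or a similar curvature condition, because
averaging does not reduce the bias of the local estimators. We remove this
requirement for a class of analytic losses that includes the logistic loss.
Each machine runs one pass of stochastic gradient descent with random complex
step sizes whose moments of orders $2,\dots,k$ vanish. We prove that a Poisson
mean of the iterates is an almost unbiased estimator of the population gradient
flow. A single average then has excess risk
$\widetilde O((MT)^{-1/2}+T^{-1})$ in any Hilbert space, with no assumption on
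the spectrum or the kurtosis of the bounded features, and without a
well-specified model. This is a linear speedup for up to
$T/\mathrm{polylog}(T)$ machines. Under a capacity condition, the same method
attains the centralized minimax rate for kernel logistic regression.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the risk minimization problem
\begin{equation}\label{eq:risk}
 \min_{w\in\H}\ \E(w),\qquad \E(w):=\be\big[\ell(\ip wx,y)\big],
\end{equation}
where $\H$ is a real separable Hilbert space, $(x,y)$ has an unknown law $\rho$
with $\|x\|\le1$, and $\ell$ is convex in its first argument. The main example
is the logistic loss $\ell(u,y)=\log(1+e^u)-yu$ with $y\in\{0,1\}$. The input
$x$ may be the feature vector of a bounded kernel. We assume no model for $y$
given $x$, and $\E$ need not be strongly convex, even locally.

Suppose that $N=MT$ independent samples are split evenly among $M$ machines. In
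\emph{one-shot averaging}, every machine computes one vector from its own $T$
samples, and a server returns the mean of these vectors
\citep{zinkevich2010,zhang2013}. If $\E$ has a minimizer of bounded norm,
stochastic gradient descent (SGD) has excess risk $O(T^{-1/2})$ on one machine
and $O(N^{-1/2})$ on the pooled data. A distributed method that attains the
second rate is said to have a \emph{linear speedup}.

Averaging divides the variance by $M$ and leaves the bias unchanged. For a
quadratic risk this is harmless, since the mean of an SGD iterate is the
corresponding gradient descent iterate. One-shot averaging then has excess risk
$O((MT)^{-1/2}+T^{-1})$ \citep{woodworth2020}, and it attains the minimax rates
of kernel regression \citep{zhang2015,lin2017,lin2020}. For other losses, the
mean of SGD with step size $\gamma$ is displaced by an amount of order $\gamma$
\citep{bach2013,dieuleveut2020}, and local empirical risk minimizers are biased
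as well. Existing analyses control the bias through strong convexity or the
Polyak--\L ojasiewicz condition \citep{zhang2013,spiridonoff2021}.

Without such curvature, the known results are negative. \citet{shamir2014} show
that averaging empirical risk minimizers can be no better than using one
machine. \citet{woodworth2021} prove that, for general smooth convex objectives,
every stochastic first-order method with one round of communication has
worst-case error $\Omega(\min\{T^{-1/2},\log^{-2}M\})$. They ask what additional
structure avoids their lower bound. The known answers beyond quadratic
objectives need repeated communication
\citep{yuan2020,bullins2021,glasgow2022}. To our knowledge, the following
question has therefore remained open.
\begin{quote}
\emph{Can one-shot averaging give a linear speedup for logistic regression,
uniformly in the dimension and without strong convexity?}
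\end{quote}

We show that it can. To describe the method, let $\HC=\H\oplus\mathrm i\H$, with
$\|a+\mathrm ib\|^2=\|a\|^2+\|b\|^2$. We extend $\ip\cdot\cdot$ to $\HC$
\emph{bilinearly}, so that $\|w\|^2=\ip w{\bar w}$, and write
$(x\otimes x)w=\ip wx x$. The derivative $\ell'(\cdot,y)$ will be assumed to
extend holomorphically to a rectangle $U\subset\mathbb C$. Put
$g(u,y)=\ell'(u,y)$ for $u\in U$, and $g(u,y)=0$ otherwise.

\textbf{The step sizes.} Fix an integer $k\ge2$. Let $\mathcal R_k$ be the law of
a random variable $\omega$ with
\begin{equation}\label{eq:law}
 \bp(\omega=1-\zeta)=\frac{4}{k^2|1-\zeta|^2}
 \qquad\text{for each of the $k$ roots of }\zeta^k=-1 .
\end{equation}
For example, $\mathcal R_2$ is uniform on $\{1+\mathrm i,1-\mathrm i\}$.

\textbf{The algorithm.} Given $\gamma>0$, each machine starts at $w_0=0$, draws
independent $\omega_j\sim\mathcal R_k$, and computes from its own samples
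\begin{equation}\label{eq:sgd}
 w_j=w_{j-1}-\gamma\,\omega_j\,g(\ip{w_{j-1}}{x_j},y_j)\,x_j .
\end{equation}
It sends the real vector
\begin{equation}\label{eq:output}
 \re\sum_{j=0}^T\pi_jw_j,\qquad
 \pi_j:=\frac2T\,\bp\big(\mathrm{Poisson}(T/2)>j\big).
\end{equation}
The server returns the mean $\widehat w$ of the $M$ messages. In $\mathbb R^d$,
an update costs $O(d)$ operations and a message consists of $d$ numbers.

We make three contributions. First, we prove that Poisson means of the nonlinear
iteration \eqref{eq:sgd} follow the population gradient flow in expectation, up
to any inverse-polynomial error, even when $\gamma$ is as large as
$1/\mathrm{polylog}(T)$. Second, we deduce a linear speedup for up to
$T/\mathrm{polylog}(T)$ machines, which answers the question above. Third, we
bound the variance by the effective dimension, and so obtain minimax rates for
one-shot kernel logistic regression.

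Section~\ref{sec:main} states the results, and Section~\ref{sec:discussion}
compares them with earlier work. Section~\ref{sec:logistic} treats the logistic
loss. The proofs occupy Sections~\ref{sec:decomposition}--\ref{sec:expectation},
apart from three short arguments in the appendix.

\section{Main Results}\label{sec:main}

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Let
$\Sigma=\be[x\otimes x]$, and let
$\mathcal N(\lambda)=\Tr(\Sigma(\Sigma+\lambda I)^{-1})$ be the effective
dimension. The properties of the step sizes that we use are proved in
Appendix~\ref{app:law}.

\begin{proposition}\label{prop:law}
Formula \eqref{eq:law} defines a probability law. If $\omega\sim\mathcal R_k$,
then
\[
 \be[\omega]=\frac2k,\qquad \be[\omega^p]=0\quad(2\le p\le k),\qquad
 \re\omega=\frac{|\omega|^2}2,\qquad \frac2k\le|\omega|\le2 .
\]
\end{proposition}

The mean step size is thus $\eta:=2\gamma/k$.

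\subsection{Assumptions}

\begin{assumption}[Bounded minimizer]\label{a:min}
The risk $\E$ is finite and has a minimizer $w^\dagger$ with
$\|w^\dagger\|\le B$, where $B\ge1$.
\end{assumption}

\begin{assumption}[Analytic loss]\label{a:loss}
For every $y$, the function $\ell(\cdot,y)$ is twice continuously differentiable
on $\mathbb R$, with $0\le\ell''\le1$. Its derivative extends holomorphically to
\[
 U=\{u\in\mathbb C:\ |\re u|<2B+1,\ |\im u|<1\}.
\]
There is a constant $\kappa\ge1$ such that, on $U$ and for every $y$,
\[
 |\ell'|\le1,\qquad \kappa^{-1}\le|\ell''|\le1,\qquad |\ell'''|\le|\ell''| .
\]
\end{assumption}

Assumption~\ref{a:loss} concerns only the scalar loss. It does not make $\E$
strongly convex, since the eigenvalues of $\Sigma$ may be arbitrarily small. The
logistic loss satisfies it with $\kappa=6e^{2B}$
(Proposition~\ref{prop:logistic}).

Let $T,k\ge2$ be integers and let $0<\delta\le1/2$. We call $\gamma>0$
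\emph{admissible for} $(k,T,\delta)$ if
\begin{equation}\label{eq:admissible}
 \gamma\le\gamma_{\max}:=\frac1{C_0\kappa k^2\log(kT/\delta)}
 \qquad\text{and}\qquad (C_0k\gamma)^k\le\frac\delta T .
\end{equation}
Here $C_0$ is an absolute constant, fixed in Section~\ref{sec:decomposition}.
When $k\ge\log_2(T/\delta)$, the first condition implies the second.

\subsection{Bias Bound}

Let $\theta(\cdot)$ be the population gradient flow, defined by $\theta(0)=0$
and $\theta'=-\nabla\E(\theta)$. In the next statement only, \eqref{eq:sgd} is
run on an infinite sequence of samples.

\begin{theorem}\label{thm:bias}
Suppose that Assumptions~\ref{a:min} and~\ref{a:loss} hold and that $\gamma$ is
admissible for $(k,T,\delta)$. Then, for every $0<\nu\le T$,
\[
 \bigg\|\sum_{j\ge0}e^{-\nu}\frac{\nu^j}{j!}\,\be[w_j]-\theta(\eta\nu)\bigg\|
 \le\delta .
\]
\end{theorem}

For the square loss and real steps, linearity makes the left side zero. The
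theorem recovers this identity for nonlinear gradients, at a cost in the step
size that is polylogarithmic in $T/\delta$.

\subsection{Error Bounds in Expectation}

\begin{theorem}\label{thm:risk}
Suppose that Assumptions~\ref{a:min} and~\ref{a:loss} hold and that $\gamma$ is
admissible for $(k,T,1/T)$. Put $\tau=\gamma T/k$. Then, for every $M\ge1$,
\[
 \be[\E(\widehat w)]-\E(w^\dagger)\lesssim
 \frac{B^2}\tau+\min\left\{\frac\gamma M,\
 \frac{\kappa^2k^2\,\mathcal N(1/\tau)}{MT}\right\}.
\]
\end{theorem}

The first term is the error of noiseless gradient flow, and the remaining term
is divided by $M$. The first entry of the minimum yields the linear speedup.

\begin{corollary}\label{cor:speedup}
Suppose that Assumptions~\ref{a:min} and~\ref{a:loss} hold, and let $\delta=1/T$.
\begin{itemize}
\item[(1)] Choose $k=\lceil2\log_2T\rceil$ and
$\gamma=\min\{B\sqrt{kM/T},\gamma_{\max}\}$. For all $M\ge1$ and $T\ge2$,
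\[
 \be[\E(\widehat w)]-\E(w^\dagger)\lesssim
 B\sqrt{\frac{\log T}{MT}}+\frac{\kappa B^2\log^4T}{T}.
\]
\item[(2)] Let $M\le T^{1-\alpha}$ with $0<\alpha\le1$. Choose
$k=\lceil5/\alpha\rceil$ and $\gamma=B\sqrt{kM/T}$. For all
$T\ge T_0(\alpha,B,\kappa)$,
\[
 \be[\E(\widehat w)]-\E(w^\dagger)\lesssim\frac{B}{\sqrt{\alpha MT}} .
\]
\end{itemize}
\end{corollary}

The leading terms do not involve $\kappa$. In part (1), the first term dominates
as long as $M\le T/(\kappa^2B^2\log^7T)$. The second entry of the minimum gives
faster rates when the spectrum decays.

\begin{corollary}\label{cor:capacity}
Suppose that Assumptions~\ref{a:min} and~\ref{a:loss} hold and that
$\Tr(\Sigma^\beta)<\infty$ for some $0<\beta\le1$. Let $N=MT$ and
$M\le N^{\beta/(1+\beta)-\alpha}$ with $\alpha>0$. Choose $k=\lceil3/\alpha\rceil$
and $\gamma=kN^{1/(1+\beta)}/T$. For all $N\ge N_0(\alpha,\kappa)$,
\[
 \be[\E(\widehat w)]-\E(w^\dagger)\lesssim
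 \big(B^2+\kappa^2k^2\Tr(\Sigma^\beta)\big)\,N^{-\frac1{1+\beta}} .
\]
\end{corollary}

\medskip\noindent\textbf{Outline of the analysis.}
We write the difference between SGD and gradient descent as a telescoping sum
with one term per sample. Once the later samples are fixed, each term is a
holomorphic function of one step size, so Proposition~\ref{prop:law} makes its
mean negligible. This requires the predictions $\ip{w_{j-1}}{x_j}$ to stay near
the real axis. A norm estimate does not suffice, because in high dimension the
fluctuation of $w_j$ can have norm of order $\gamma\sqrt{T/k}\gg1$. We prove
instead that deleting one sample at a time changes a fixed prediction by amounts
whose squares sum to $O(\kappa\gamma)$, for every horizon and dimension. Hence
each prediction concentrates around its mean. The estimates of the mean and of
the fluctuation depend on each other, and we establish them together by
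induction.

\section{Discussion}\label{sec:discussion}

\noindent\textbf{Relation to distributed learning.}
\citet{zhang2013} obtain mean squared error $O(N^{-1}+T^{-2})$ by averaging
empirical risk minimizers, and $O(N^{-1}+T^{-3})$ after a subsampling
correction. Their constants grow with the inverse of the smallest eigenvalue of
the Hessian. \citet{tepavcevic2026} offset the local bias with additional
information at the server. Our bounds need neither ingredient. For convex
objectives with bounded third derivatives, the bounds of \citet{yuan2020} and
\citet{glasgow2022} do not improve on one machine when there is only one round.
The method of \citet{bullins2021} covers the logistic loss, but solves a sequence
of quadratic problems and communicates between them. \citet{huggins2017} use one
round by transmitting all moments up to some degree $p$, which takes about $d^p$
numbers. The range of $M$ in Corollary~\ref{cor:capacity} is the one that
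\citet{lin2020} obtain for the square loss and a target in $\H$.

\medskip\noindent\textbf{Relation to bias reduction.}
Richardson--Romberg extrapolation removes the leading bias term of SGD under
strong convexity \citep{dieuleveut2020}. Multilevel estimators
\citep{blanchet2015,asi2021} reduce the bias through occasional very long runs,
which a machine with $T$ samples cannot perform.

Several of our tools have earlier sources. Imaginary noise was used to debias
functions of a normal mean by \citet{stefanski1989}. Complex time steps raise the
order of deterministic integrators \citep{castella2009}. The weights in
\eqref{eq:law} are those of the interpolation formula of \citet{riesz1914}.
Telescoping is standard in weak error analysis \citep{talay1990}, and
nonexpansiveness is standard in the stability analysis of SGD \citep{hardt2016}.
\citet{yang2025} condition on later samples to obtain a reversed martingale for
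regularized least squares, and combine it with truncation. We use that
conditioning in Lemmas~\ref{lem:average} and~\ref{lem:onestep}. Their martingale
property comes from the linearity of the recursion. In Lemma~\ref{lem:onestep},
holomorphy and the vanishing moments take its place.

\medskip\noindent\textbf{Limitations.}
All machines must sample from the same law, and the loss must be analytic. For
the logistic loss, $\kappa$ is exponential in $B$. This affects the permitted
number of machines in Corollary~\ref{cor:speedup} and the constant in
Corollary~\ref{cor:capacity}. We do not know whether that dependence is
necessary, or whether a linear speedup is possible for $M\gg T$.

\section{Application to Logistic Regression}\label{sec:logistic}

The two propositions below are proved in Appendix~\ref{app:logistic}. The second
is a standard application of Assouad's method, included to make the optimality
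statement precise.

\begin{proposition}\label{prop:logistic}
The logistic loss satisfies Assumption~\ref{a:loss} with $\kappa=6e^{2B}$.
\end{proposition}

\begin{proposition}\label{prop:lower}
Let $\H$ be infinite-dimensional, $0<\beta\le1$, $B\ge1$ and $N\ge B^{2/\beta}$.
For every estimator $\widetilde w$ based on $N$ pooled samples, there is a
logistic regression problem with $\|w^\dagger\|\le B$ and $\Tr(\Sigma^\beta)\le1$
such that
\[
 \be[\E(\widetilde w)]-\E(w^\dagger)\ge
 \frac{2^{-1/\beta}}{40}\,B^2(B^2N)^{-\frac1{1+\beta}} .
\]
\end{proposition}

At $\beta=1$ the trace condition is automatic, and the lower bound is of order
$B/\sqrt N$. Thus, for fixed $\alpha$ and large $T$,
Corollary~\ref{cor:speedup}(2) is optimal up to a constant even among methods
with unlimited communication. The rate in $N$ in Corollary~\ref{cor:capacity} is
optimal in the same sense.

\section{Error Decomposition}\label{sec:decomposition}

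From now on, Assumptions~\ref{a:min} and~\ref{a:loss} hold, $\gamma$ is
admissible for $(k,T,\delta)$, and $0<\nu\le T$. Set
\[
 n=\lceil(kT/\delta)^5\rceil,\qquad q=\frac\nu n,\qquad \epsilon=q\eta,\qquad
 r=\frac1{12k},\qquad \lambda=\frac{304\log n}{r}.
\]
Since $k,T,1/\delta\ge2$, we have $\epsilon\le\eta\le\gamma$ and
\begin{equation}\label{eq:nlarge}
 \frac1n\le\frac{r\delta}{256},\qquad \frac{T^2}n\le\frac\delta{256},\qquad
 \log n\le6\log(kT/\delta).
\end{equation}
We fix the absolute constant $C_0$ so large that \eqref{eq:admissible} implies
\begin{equation}\label{eq:small}
 \gamma\le\frac r{48},\qquad 18\gamma\lambda\le1,\qquad
 648\kappa\gamma\lambda^2\le\frac{\log n}2,\qquad
 T(48k\gamma)^k\le\frac\delta{256}.
\end{equation}

We approximate a Poisson clock by $n$ independent \emph{slots}. Slot $m$ carries
a sample $z_m=(x_m,y_m)\sim\rho$ and an independent multiplier $\omega_m$. The
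multiplier is $0$ with probability $1-q$, and has law $\mathcal R_k$ otherwise.
In the rest of the paper, $z_m$ and $\omega_m$ refer to these slot variables. By
Proposition~\ref{prop:law},
\begin{equation}\label{eq:moments}
 \be[\gamma\omega_m]=\epsilon,\qquad \be|\gamma\omega_m|^2=2\gamma\epsilon,\qquad
 \be[\omega_m^p]=0\quad(2\le p\le k).
\end{equation}
Slot $m$ acts on $\HC$ by $w\mapsto w-\gamma\omega_mg(\ip w{x_m},y_m)x_m$. Let
$\Psi_{t,s}$ be the map that applies slots $t+1,\dots,s$ in this order.

The reference path is gradient descent: $\theta_0=0$ and
$\theta_m=\theta_{m-1}-\epsilon\nabla\E(\theta_{m-1})$. As $\E$ is convex and
$1$-smooth, the usual descent inequality gives
\[
 \|\theta_m-w^\dagger\|^2+2\epsilon\big(\E(\theta_m)-\E(w^\dagger)\big)
 \le\|\theta_{m-1}-w^\dagger\|^2 .
\]
Also $\E(0)-\E(w^\dagger)\le B^2/2$. Therefore
\begin{equation}\label{eq:gd}
 \|\theta_m\|\le2B,\qquad \|\nabla\E(\theta_m)\|\le1,\qquad
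 \frac1n\sum_{m=0}^{n-1}\big(\E(\theta_m)-\E(w^\dagger)\big)\le\frac{B^2}{n\epsilon}.
\end{equation}

For $0\le t\le s\le n$, define $W^t_s=\Psi_{t,s}(\theta_t)$. This trajectory
leaves the reference path at time $t$. Write $W=W^0$. Since $W^s_s=\theta_s$, we
have the decomposition
\begin{equation}\label{eq:telescope}
 W^t_s-\theta_s=\sum_{j=t+1}^s\big(W^{j-1}_s-W^j_s\big).
\end{equation}
One slot changes $W^t-\theta$ by at most $2\gamma+\epsilon\le3\gamma$ in norm. In
particular,
\begin{equation}\label{eq:crude}
 \|W^t_s-\theta_s\|\le3\gamma n\le n/2 .
\end{equation}

Let $K_s$ be the number of nonzero multipliers among the first $s$ slots. The
process $(W_s)$ has the law of $(w_{K_s})$, where $(K_s)$ is independent of the
iteration \eqref{eq:sgd}. A Bernoulli and a Poisson variable of mean $q$ can be
coupled at expected distance $2(e^{-q}-1+q)\le q^2$. Hence there is a coupling of
$K_n$ with $K'\sim\mathrm{Poisson}(\nu)$ such that
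\begin{equation}\label{eq:coupling}
 \be|K_n-K'|\le nq^2=\nu^2/n .
\end{equation}

\begin{lemma}\label{lem:reduction}
Let $\nu=T/2$ and $\delta=1/T$. Put $W^\av=\frac1n\sum_{s=0}^{n-1}W_s$, and let
$\check w$ be the mean of $M$ independent copies of $\re W^\av$. Then
\[
 \be[\E(\widehat w)]-\E(w^\dagger)\lesssim\be[\E(\check w)]-\E(w^\dagger)+T^{-2}.
\]
\end{lemma}

\begin{proof}
Represent $W_s$ as $w_{K_s}$. The conditional mean of $W^\av$ given $(w_j)$ is
$\sum_j\pi_j'w_j$, where
\[
 \pi_j'=\frac1n\sum_{s=0}^{n-1}\bp(K_s=j)=\frac1\nu\,\bp(K_n>j).
\]
The last identity follows by splitting $\{K_n>j\}$ according to the slot of the
$(j+1)$-th nonzero multiplier. By \eqref{eq:coupling},
$\sum_{j\le T}|\pi_j-\pi_j'|\le\nu/n$. Moreover, $\|w_j\|\le j$ and
$\bp(K_n>j)\le2^{-j}\be[2^{K_n}]\le2^{-j}e^{T/2}$. Thus
\[
 \Big\|\sum_{j\le T}\pi_jw_j-\sum_j\pi_j'w_j\Big\|
 \le\frac{T^2}n+\frac2T\sum_{j>T}j2^{-j}e^{T/2}\lesssim\frac1T .
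\]
It follows that $\widehat w=a+b$, where $a$ is a conditional expectation of
$\check w$ and $\|b\|\lesssim1/T$. By smoothness,
\[
 \E(a+b)-\E(w^\dagger)\le\E(a)-\E(w^\dagger)+\tfrac12\|\nabla\E(a)\|^2+\|b\|^2
 \le2\big(\E(a)-\E(w^\dagger)\big)+\|b\|^2 .
\]
Finally, $\be[\E(a)]\le\be[\E(\check w)]$ by Jensen's inequality.
\end{proof}

\section{Intermediate Estimates}\label{sec:estimates}

We call $W^t$ \emph{tame up to $s$} if
\[
 |\ip{W^t_{m-1}-\theta_{m-1}}{x_m}|\le r\qquad\text{for all }t<m\le s .
\]
The condition is imposed at every slot, including those with $\omega_m=0$. It
depends only on slots $t+1,\dots,s$. Define
\[
 u_m=\ip{\theta_{m-1}}{x_m},\qquad h_m=\ell''(u_m,y_m),\qquad
 \mu_m=|\omega_m|^2h_m,\qquad \mathbb D_m=\{u:|u-u_m|\le2r\}.
\]
By \eqref{eq:gd}, $u_m\in[-2B,2B]$. Hence $h_m\in[\kappa^{-1},1]$ and
$\mathbb D_m\subset U$.

\subsection{Bounding Perturbations}

The logarithmic derivative of $\ell''$ has modulus at most one on $U$. Therefore
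\begin{equation}\label{eq:curv}
 |\ell''(u,y_m)-h_m|\le(e^{2r}-1)h_m\le3rh_m\qquad(u\in\mathbb D_m).
\end{equation}

\begin{lemma}\label{lem:contract}
If $h\in\mathbb C$ and $|h-h_m|\le3rh_m$, then for all $p\in\HC$,
\[
 \|(I-\gamma\omega_mh\,x_m\otimes x_m)p\|^2
 \le\|p\|^2-\frac\gamma2\mu_m|\ip p{x_m}|^2 .
\]
\end{lemma}

\begin{proof}
We may assume that $\omega_m\ne0$. Then $3r\le|\omega_m|/8$, so
\[
 \re(\omega_mh)\ge\tfrac12|\omega_m|^2h_m-3r|\omega_m|h_m\ge\tfrac38\mu_m .
\]
Also $|h|\le\frac98h_m$, so $|\omega_mh|^2\le2\mu_m$. The left side of the claim
equals
\[
 \|p\|^2-\big(2\gamma\re(\omega_mh)-\gamma^2|\omega_mh|^2\|x_m\|^2\big)|\ip p{x_m}|^2 ,
\]
and the result follows from $\gamma\le1/8$.
\end{proof}

\begin{lemma}\label{lem:perturb}
Suppose that $W^t$ is tame up to $s$. Let $t\le j\le s$ and $\|w-W^t_j\|\le r$,
and put $\Delta_m=W^t_m-\Psi_{j,m}(w)$. Then $\|\Delta_m\|$ is nonincreasing for
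$j\le m\le s$, and
\[
 \frac\gamma2\sum_{m=j+1}^s\mu_m|\ip{\Delta_{m-1}}{x_m}|^2\le\|\Delta_j\|^2 .
\]
Moreover, $\Psi_{j,s}$ is holomorphic on the open ball of radius $r$ around
$W^t_j$.
\end{lemma}

\begin{proof}
Suppose that $\|\Delta_{m-1}\|\le r$. At slot $m$, the predictions of both
trajectories lie in $\mathbb D_m$, where $g=\ell'$. Thus
$\Delta_m=(I-\gamma\omega_mh\,x_m\otimes x_m)\Delta_{m-1}$, where $h$ is the mean
of $\ell''(\cdot,y_m)$ over the segment joining the two predictions. By
\eqref{eq:curv}, Lemma~\ref{lem:contract} applies, and the two inequalities
follow by induction on $m$. On the ball, $g$ is only evaluated inside $U$, so
$\Psi_{j,s}$ is a composition of holomorphic maps.
\end{proof}

\subsection{Bounding the Influence of the Samples}

To \emph{delete} slot $j$ means to replace $\omega_j$ by $0$. The reference path
is left unchanged. A superscript $(j)$ denotes a quantity computed after this
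deletion.

\begin{proposition}\label{prop:influence}
Suppose that $W^t$ is tame up to $s$. For $t<j\le s$, put
$\Delta^j_m=W^t_m-(W^t_m)^{(j)}$.
\begin{itemize}
\item[(1)] For $t\le m\le s$ and $\|v\|\le1$, we have $\|\Delta^j_m\|\le2\gamma$
and $\sum_j|\ip{\Delta^j_m}v|^2\le8\kappa\gamma$.
\item[(2)] Let $v_t,\dots,v_s\in\H$, and put
\[
 \hat h_m=\ell''(\ip{W^t_{m-1}}{x_m},y_m),\qquad
 J_m=I-\gamma\omega_m\hat h_m\,x_m\otimes x_m .
\]
Define $p_s=v_s$ and $p_{m-1}=J_mp_m+v_{m-1}$. Let $a_m=\ip{p_m}{x_m}$ and
$Q=\sum_{m=t+1}^s\mu_m|a_m|^2$. Then
\[
 \sum_j\Big|\sum_{m=t}^s\ip{\Delta^j_m}{v_m}\Big|^2\le4\kappa\gamma^2Q .
\]
\end{itemize}
\end{proposition}

\begin{proof}
We have $\Delta^j_m=0$ for $m<j$, and $\Delta^j_j=-\gamma\omega_jg_jx_j$ with
$|g_j|\le1$. Put $A_{mj}=|\ip{\Delta^j_{m-1}}{x_m}|^2$. Since
$\|\Delta^j_j\|\le2\gamma\le r$, Lemma~\ref{lem:perturb} gives
$\|\Delta^j_m\|\le2\gamma$ and a bound on the column sums of $A$:
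\begin{equation}\label{eq:column}
 \sum_m\mu_mA_{mj}\le8\gamma .
\end{equation}
Let $\bar A=\max_m\sum_jA_{mj}$ be the largest row sum.

For $m>j$, Taylor's formula and the bound $|\ell'''|\le|\ell''|\le\frac98h_m$ on
$\mathbb D_m$ give
\[
 \Delta^j_m=J_m\Delta^j_{m-1}+\gamma\omega_mR_{mj}x_m,\qquad
 |R_{mj}|\le h_mA_{mj}.
\]
Each $J_m$ is symmetric for the bilinear form $\ip\cdot\cdot$. Summation by parts
therefore yields
\[
 D_j:=\sum_{m=t}^s\ip{\Delta^j_m}{v_m}
 =\sum_{m=t+1}^s\ip{\Delta^j_m-J_m\Delta^j_{m-1}}{p_m}
 =-\gamma\omega_jg_ja_j+\gamma\sum_{m>j}\omega_ma_mR_{mj}.
\]
The squared moduli of the first terms sum to at most $\kappa\gamma^2Q$, since
$|\omega_j|^2\le\kappa\mu_j$. For the second terms, use
$|\omega_m|\le\frac k2|\omega_m|^2$, the Cauchy--Schwarz inequality and
\eqref{eq:column}:
\[
 \Big|\sum_{m>j}\omega_ma_mR_{mj}\Big|^2
 \le\frac{k^2}4\Big(\sum_m\mu_m|a_m|A_{mj}\Big)^2
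 \le2k^2\gamma\sum_m\mu_m|a_m|^2A_{mj}.
\]
Summing over $j$, we obtain
\begin{equation}\label{eq:schur}
 \sum_j|D_j|^2\le2\gamma^2Q\,(\kappa+2k^2\gamma\bar A).
\end{equation}

Suppose now that only one of the $v_m$ is nonzero, and that its norm is at most
one. Applying Lemma~\ref{lem:contract} to the backward recursion for $p$ gives
$Q\le2/\gamma$. Every row sum of $A$ has this form, with $v_{m-1}=x_m$. Hence
$\bar A\le4\kappa\gamma+8k^2\gamma^2\bar A$. As $k\gamma\le1/4$, we get
$\bar A\le8\kappa\gamma$, and then $2k^2\gamma\bar A\le\kappa$. Inserting this in
\eqref{eq:schur} proves (2). The remaining claim in (1) follows from (2) and
$Q\le2/\gamma$.
\end{proof}

The next lemma is needed only for the bound by the effective dimension.

\begin{lemma}\label{lem:average}
Fix $v\in\H$. In Proposition~\ref{prop:influence}(2), take $t=0$, $s=n$, $v_n=0$
and $v_m=v/n$ for $m<n$. Then
\[
 \be\big[Q\,\mathbf 1\{W\text{ is tame up to }n\}\big]
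 \le\frac{1152\,\kappa}{\eta}\,\Omega^2,\qquad
 \Omega^2:=\ip v{(n\epsilon\Sigma+I)^{-1}v}.
\]
\end{lemma}

\begin{proof}
The vector $p_m$ depends on all the slots. We compare it with a real vector that
depends only on the slots after $m$. Let $\iota_m=\mathbf 1\{\omega_m\ne0\}$, and
define
\[
 \tilde p_n=0,\qquad
 \tilde p_{m-1}=(I-\eta\iota_m\,x_m\otimes x_m)\tilde p_m+v/n,\qquad
 \tilde a_m=\ip{\tilde p_m}{x_m}.
\]

Suppose that $W$ is tame up to $n$. Put $d_m=p_m-\tilde p_m$ and
$b_m=a_m-\tilde a_m$. Then
\[
 d_{m-1}=J_md_m+\xi_mx_m,\qquad
 \xi_m=(\eta\iota_m-\gamma\omega_m\hat h_m)\tilde a_m .
\]
Since $\eta\iota_m\le\gamma|\omega_m|$, we have
$|\xi_m|\le2\gamma|\omega_m||\tilde a_m|$. The operator $J_m$ is a symmetric
contraction that maps $x_m$ to a multiple of itself, so
$|\ip{J_md_m}{x_m}|\le|b_m|$. Lemma~\ref{lem:contract} now gives
\begin{align*}
 \|d_{m-1}\|^2
 &\le\|d_m\|^2-\tfrac\gamma2\mu_m|b_m|^2+4\gamma|\omega_m||\tilde a_m||b_m|
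   +4\gamma^2|\omega_m|^2\tilde a_m^2\\
 &\le\|d_m\|^2-\tfrac\gamma4\mu_m|b_m|^2+17\kappa\gamma\,\iota_m\tilde a_m^2 .
\end{align*}
In the second line we used
$4|\omega_m||\tilde a_m||b_m|\le\frac14\mu_m|b_m|^2+16\iota_m\tilde a_m^2/h_m$
and $16\gamma\le1$. Summing from $d_n=0$, and using $\mu_m\le4\iota_m$, we get
\begin{equation}\label{eq:compare}
 Q\le2\sum_m\mu_m|b_m|^2+2\sum_m\mu_m\tilde a_m^2
 \le144\,\kappa\sum_m\iota_m\tilde a_m^2 .
\end{equation}

It remains to bound the mean of the last sum, for which tameness is not needed.
Since $\eta\le1$,
\[
 \|\tilde p_{m-1}\|^2-\tfrac2n\ip v{\tilde p_{m-1}}
 \le\|\tilde p_{m-1}-v/n\|^2\le\|\tilde p_m\|^2-\eta\iota_m\tilde a_m^2 .
\]
Consequently, for $0\le j<n$,
\begin{equation}\label{eq:backenergy}
 Y_j:=\|\tilde p_j\|^2+\eta\sum_{m>j}\iota_m\tilde a_m^2
 \le\frac2n\sum_{m=0}^{n-1}|\ip v{\tilde p_m}| .
\end{equation}
Let $\bar Y=\max_j\be[Y_j]$. As $\tilde p_m$ is independent of slot $m$, we have
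$\be[\eta\iota_m\tilde a_m^2]=\epsilon\,\be\ip{\tilde p_m}{\Sigma\tilde p_m}$.
Also $\epsilon\ip{\tilde p_0}{\Sigma\tilde p_0}\le\|\tilde p_0\|^2$. Hence
\[
 \frac1n\sum_{m=0}^{n-1}\be\ip{\tilde p_m}{(n\epsilon\Sigma+I)\tilde p_m}
 \le\be[Y_0]+\bar Y\le2\bar Y .
\]
By the Cauchy--Schwarz inequality, \eqref{eq:backenergy} gives
$\bar Y\le2\Omega\sqrt{2\bar Y}$, that is, $\bar Y\le8\Omega^2$. Thus
$\be\sum_m\iota_m\tilde a_m^2\le8\Omega^2/\eta$, and \eqref{eq:compare} proves the
lemma.
\end{proof}

\subsection{Bounding the Bias of One Step}

Let $G_j=\ell'(u_j,y_j)x_j$. Then $\|G_j\|\le1$ and
$\be[G_j]=\nabla\E(\theta_{j-1})$.

\begin{lemma}\label{lem:onestep}
Let $1\le j\le s$. Fix slots $j+1,\dots,s$ so that $W^j$ is tame up to $s$. There
is a linear operator $\mathsf D$ on $\HC$, which depends only on these slots and
has $\|\mathsf D\|\le2$, such that for every value of $z_j$,
\[
 \Big\|\be_{\omega_j}\big[W^{j-1}_s-W^j_s\big]
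 +\epsilon\,\mathsf D\big(G_j-\nabla\E(\theta_{j-1})\big)\Big\|
 \le\frac{r\delta}{128\,n}.
\]
\end{lemma}

\begin{proof}
For $\|v\|\le1$, put
$f_v(\xi)=\Psi_{j,s}(\theta_{j-1}-\xi v)-\Psi_{j,s}(\theta_j)$. We have
$\|\theta_{j-1}-\theta_j\|\le\epsilon\le r/2$. By Lemma~\ref{lem:perturb}, $f_v$
is holomorphic and bounded in norm by $r$ on $\{|\xi|<r/2\}$. By Cauchy's
estimate, its $p$-th Taylor coefficient has norm at most $r(2/r)^p$. The constant
coefficient $f_0$ does not depend on $v$. The linear coefficient is
$-\mathsf Dv$, where $\mathsf D$ is the derivative of $\Psi_{j,s}$ at
$\theta_{j-1}$. In particular, $\|\mathsf D\|\le2$.

Now $W^{j-1}_s-W^j_s=f_{G_j}(\gamma\omega_j)$. By \eqref{eq:moments}, the terms
of degrees $2,\dots,k$ have mean zero. For the higher degrees,
$\be|\gamma\omega_j|^p\le q(2\gamma)^p$ and $4\gamma/r=48k\gamma\le1/2$. Thus
\[
 \big\|\be_{\omega_j}[f_{G_j}(\gamma\omega_j)]-f_0+\epsilon\mathsf DG_j\big\|
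 \le qr\sum_{p>k}(48k\gamma)^p\le qr(48k\gamma)^k\le\frac{r\delta}{256\,n}.
\]
On the other hand, $f_v(\epsilon)=0$ for $v=\nabla\E(\theta_{j-1})$. Hence
\[
 \big\|f_0-\epsilon\mathsf D\nabla\E(\theta_{j-1})\big\|
 \le r\sum_{p\ge2}\Big(\frac{2\epsilon}r\Big)^p\le\frac{8\epsilon^2}r
 \le\frac{rT^2}{n^2}\le\frac{r\delta}{256\,n}.
\]
We used \eqref{eq:nlarge} and \eqref{eq:small}. Adding the two bounds proves the
claim.
\end{proof}

\section{Convergence Analysis in High Probability}\label{sec:probability}

We use the modified logarithmic Sobolev inequality
\citep[Theorem~6.6]{boucheron2013}. Let $Z$ be a bounded real function of
independent variables. For each $j$, let $Z_j$ be any bounded function of all
these variables except the $j$-th. Then, for every $a\in\mathbb R$,
\[
 a\,\be[Ze^{aZ}]-\be[e^{aZ}]\log\be[e^{aZ}]
 \le\sum_j\be\big[e^{aZ}\varphi(-a(Z-Z_j))\big],\qquad \varphi(u)=e^u-u-1 .
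\]
Suppose that $|Z-Z_j|\le1/\lambda$ and $\sum_j(Z-Z_j)^2\le V$ always hold. Since
$\varphi(u)\le u^2$ for $|u|\le1$, the derivative of $a^{-1}\log\be[e^{aZ}]$ is
at most $V$ on $(0,\lambda]$. Integration and Markov's inequality give
\begin{equation}\label{eq:herbst}
 \bp(Z>\be Z+u)\le\exp(-\lambda u+\lambda^2V).
\end{equation}

\begin{proposition}\label{prop:tame}
With probability at least $1-2n^{-6}$, $W$ is tame up to $n$. Moreover,
$\|\be[W_s]-\theta_s\|\le\delta/2$ for all $0\le s\le n$.
\end{proposition}

\begin{proof}
\textbf{Step 1: a finite set of inputs.}
We generate $z_j$ in two stages. First, draw a pool of $n^{16}$ independent
candidates from $\rho$, independently for each slot. Then choose one candidate
uniformly from the pool. This does not change the law of the slots. Let $\be'$
and $\bp'$ denote expectation and probability given all the pools. Under $\bp'$,
the slots are still independent, and $\omega_j$ is independent of $z_j$.

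Put $\psi_j=\|\be'[G_j]-\nabla\E(\theta_{j-1})\|$. Then $\be[\psi_j]\le n^{-8}$.
So, outside an event of probability at most $n^{-6}$, the pools satisfy
\begin{equation}\label{eq:pools}
 \sum_{j=1}^n\psi_j\le\frac1n .
\end{equation}
Fix such pools, and let $\mathcal X$ be the set of their inputs. It has at most
$n^{17}$ elements. For $t\le s$, let $\mathcal F_{t,s}$ be the indexed family of
real random variables
\[
 \re\big(c\,\ip{W^t_m-\theta_m}x\big),\qquad
 t\le m\le s,\quad x\in\mathcal X,\quad c\in\{\pm1,\pm\mathrm i\}.
\]
This family is closed under negation and has at most $n^{19}$ members. Let
$\mathcal G_s$ be the event that all members of $\mathcal F_{t,s}$, for all
$t\le s$, are at most $r/8$. We show by induction that
\begin{equation}\label{eq:induction}
 \bp'(\mathcal G_s^c)\le s\,n^{-7}.
\end{equation}
This is trivial for $s=0$. Assume it for $s-1$.

\textbf{Step 2: the means at time $s$.}
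Every complex number $\zeta$ satisfies $|\zeta|\le\sqrt2\max_c\re(c\zeta)$. So on
$\mathcal G_{s-1}$, every $W^j$ with $j\le s$ is tame up to $s$. Each $W^j$ thus
fails to be tame with probability at most $n^{-6}$. In the $j$-th term of
\eqref{eq:telescope}, condition on slots $j+1,\dots,s$. Apply
Lemma~\ref{lem:onestep} if $W^j$ is tame up to $s$, and \eqref{eq:crude}
otherwise. For all $t\le s$, this gives
\begin{equation}\label{eq:condbias}
 \|\be'[W^t_s]-\theta_s\|
 \le\frac{r\delta}{128}+2\epsilon\sum_j\psi_j+n^2\cdot n^{-6}
 \le\frac{r\delta}{128}+\frac2n\le\frac{r\delta}{64}.
\end{equation}

\textbf{Step 3: truncation.}
Fix $t<s$ and $F\in\mathcal F_{t,s}$ with time index $m=s$. Define
\[
 S=\frac1\lambda\log\sum_{F'\in\mathcal F_{t,s}}e^{\lambda F'},\qquad
 \chi=\min\{1,(2-4S/r)_+\},\qquad Z=\chi F .
\]
By the choice of $\lambda$, we have $\max F'\le S\le\max F'+r/16$. In particular,
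$|F|\le S$. The cutoff $\chi$ equals $1$ if $S\le r/4$, and $0$ if $S\ge r/2$. On
$\mathcal G_{s-1}$ we have $S\le r/8+3\gamma+r/16\le r/4$, and so $Z=F$. By
\eqref{eq:crude} and \eqref{eq:condbias},
\begin{equation}\label{eq:meanZ}
 \be'[Z]\le\frac{r\delta}{64}+n\cdot n^{-6}\le\frac r{32}.
\end{equation}
Given the pools, $Z^{(j)}$ does not depend on slot $j$. We claim that, for all
values of the slots,
\begin{equation}\label{eq:differences}
 |Z-Z^{(j)}|\le18\gamma,\qquad \sum_{j=t+1}^s(Z-Z^{(j)})^2\le648\kappa\gamma .
\end{equation}

Suppose first that $W^t$ is not tame up to $s$, and let $m$ be the first slot at
which the condition fails. Since $x_m\in\mathcal X$, some member of
$\mathcal F_{t,s}$ with time index $m-1$ exceeds $r/\sqrt2$. The trajectory is
tame up to $m-1$. By Proposition~\ref{prop:influence}(1), the same member exceeds
$r/\sqrt2-2\gamma>r/2$ after any one deletion. Hence $Z=Z^{(j)}=0$ for all $j$.

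Suppose next that $W^t$ is tame up to $s$. Write $d_j(F')=(F')^{(j)}-F'$. By
Proposition~\ref{prop:influence}(1), every $F'\in\mathcal F_{t,s}$ satisfies
\[
 |d_j(F')|\le2\gamma,\qquad \sum_jd_j(F')^2\le8\kappa\gamma .
\]
The weights $\varpi(F')=e^{\lambda(F'-S)}$ sum to one, and
\[
 S^{(j)}-S=\frac1\lambda\log\sum_{F'}\varpi(F')e^{\lambda d_j(F')}.
\]
Bound this from below by Jensen's inequality, and from above by $e^u\le1+2|u|$
for $|u|\le1$. The result is $|S^{(j)}-S|\le2\sum_{F'}\varpi(F')|d_j(F')|$. If
$\chi\ne\chi^{(j)}$, then one of the two is positive, and so
$|F|\le r/2+2\gamma\le r$. Therefore
\[
 |Z-Z^{(j)}|\le\chi^{(j)}|d_j(F)|+|\chi-\chi^{(j)}|\,|F|
 \le|d_j(F)|+8\sum_{F'}\varpi(F')|d_j(F')| .
\]
The weights do not depend on $j$, so the triangle inequalities in $\ell^\infty$
and $\ell^2$ give \eqref{eq:differences}.

\textbf{Step 4: closing the induction.}
Combining \eqref{eq:herbst}, \eqref{eq:meanZ}, \eqref{eq:differences} and
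\eqref{eq:small}, we get
\[
 \bp'(Z>r/8)\le\exp\Big(-\frac{3\lambda r}{32}+648\kappa\gamma\lambda^2\Big)
 \le n^{-28}.
\]
On $\mathcal G_{s-1}\setminus\mathcal G_s$, we have $Z=F>r/8$ for one of at most
$4n^{18}$ choices of $(t,F)$. This event therefore has probability at most
$n^{-7}$, which proves \eqref{eq:induction}.

So, whenever \eqref{eq:pools} holds, $W$ is tame up to $n$ with conditional
probability at least $1-n^{-6}$, and \eqref{eq:condbias} holds for all $s$.
Averaging over the pools proves the first claim. With \eqref{eq:crude}, it also
gives $\|\be[W_s]-\theta_s\|\le r\delta/64+n^{-5}\le\delta/2$.
\end{proof}

\section{Convergence Analysis in Expectation}\label{sec:expectation}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
The series equals $\be[w_{K'}]$, where $K'\sim\mathrm{Poisson}(\nu)$ is
independent of the iteration. Consecutive iterates are at distance at most one,
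so \eqref{eq:coupling} gives $\|\be[w_{K'}]-\be[W_n]\|\le T^2/n$.

The distance from the flow to $w^\dagger$ does not increase. The flow thus stays
in the ball of radius $2B$ and has speed at most one. A gradient step of length
$\epsilon$ is nonexpansive, and has local error at most $\epsilon^2$ along the
flow. Since $n\epsilon=\eta\nu$, it follows that
$\|\theta_n-\theta(\eta\nu)\|\le n\epsilon^2\le T^2/n$. By
Proposition~\ref{prop:tame} and \eqref{eq:nlarge}, the total error is at most
$\delta/2+2T^2/n\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Take $\nu=T/2$ and $\delta=1/T$, so that $n\epsilon=\tau$. Terms of order $1/T$
are absorbed by $B^2/\tau$, because $\tau\le T$ and $B\ge1$. By
Lemma~\ref{lem:reduction}, it suffices to prove the two bounds for $\check w$.

\textbf{The bound by $\gamma/M$.}
Fix $0\le s<n$, and put
\[
 e_s=W_s-\theta_s,\qquad \zeta=\ip{e_s}{x_{s+1}},\qquad
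 \mathcal V_s=\be\big[h_{s+1}|\zeta|^2\big].
\]
The error $e_s$ is independent of slot $s+1$. By \eqref{eq:crude} and
Proposition~\ref{prop:tame}, $|\zeta|\le n/2$ and $\bp(|\zeta|>r)\le2n^{-6}$.
Expanding $\|e_{s+1}\|^2$ and using \eqref{eq:moments}, we obtain
\[
 \be\|e_{s+1}\|^2\le\be\|e_s\|^2-2\epsilon\,\be[X]+4\gamma\epsilon+2\epsilon^2,
\]
where
\[
 X=\re\Big(\big(g(u_{s+1}+\zeta,y_{s+1})-g(u_{s+1},y_{s+1})\big)\bar\zeta\Big).
\]
If $|\zeta|\le r$, then $X\ge\frac12h_{s+1}|\zeta|^2$ by \eqref{eq:curv}.
Otherwise, $X\ge-2|\zeta|\ge\frac12h_{s+1}|\zeta|^2-n^2$. Thus
$\be[X]\ge\frac12\mathcal V_s-2n^{-4}$. Summing over $s$, with $e_0=0$ and
$\epsilon\le\gamma$, gives
\begin{equation}\label{eq:energy}
 \frac1n\sum_{s=0}^{n-1}\mathcal V_s\le6\gamma+4n^{-4}.
\end{equation}

For $u\in[-2B,2B]$ and $a\in\mathbb R$, we have
\begin{equation}\label{eq:taylor}
 \ell(u+a,y)\le\ell(u,y)+\ell'(u,y)a+\ell''(u,y)a^2+2(|a|-\tfrac12)_+^2 .
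\end{equation}
Indeed, for $|a|<1$ the inequality $|\ell'''|\le\ell''$ bounds the Taylor
remainder by $\ell''(u,y)\varphi(|a|)\le\ell''(u,y)a^2$. For $|a|\ge1$, the
remainder is at most $a^2/2\le2(|a|-\frac12)^2$.

Let $\check e_s$ be the mean of the $M$ independent copies of $\re e_s$. Apply
\eqref{eq:taylor} with $u=\ip{\theta_s}x$ and $a=\ip{\check e_s}x$ for a fresh
sample $(x,y)$, and take expectations. By Proposition~\ref{prop:tame}, the linear
term contributes at most $\delta$. By independence of the copies, the quadratic
term contributes at most $\delta^2+\mathcal V_s/M$. The last term is convex in
$a$, so it contributes at most $2\be(|\zeta|-\frac12)_+^2\le n^{-4}$. Since
$\check w=\frac1n\sum_{s<n}(\theta_s+\check e_s)$, convexity of $\E$, together
with \eqref{eq:gd} and \eqref{eq:energy}, gives
\[
 \be[\E(\check w)]-\E(w^\dagger)\le\frac{B^2}\tau+\frac{6\gamma}M+2\delta+5n^{-4}.
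\]

\textbf{The bound by the effective dimension.}
Let $\theta^\av=\frac1n\sum_{s<n}\theta_s$. Then $\|\nabla\E(\theta^\av)\|\le1$
and $\|\be[\check w]-\theta^\av\|\le\delta$. Expanding the loss around
$\theta^\av$ and using $\ell''\le1$ and \eqref{eq:gd}, we get
\begin{equation}\label{eq:biasvar}
 \be[\E(\check w)]-\E(w^\dagger)\le\frac{B^2}\tau+2\delta+\frac{\be[V(x)]}{2M},
 \qquad V(v):=\Var\big(\re\ip{W^\av}v\big).
\end{equation}
Fix $v$ with $\|v\|\le1$. The Efron--Stein inequality states that
$\Var Z\le\sum_j\be(Z-Z_j)^2$ for $Z$ and $Z_j$ as in
Section~\ref{sec:probability} \citep[Theorem~3.1]{boucheron2013}. Hence
\[
 V(v)\le\be\sum_{j=1}^n\big|\ip{W^\av-(W^\av)^{(j)}}v\big|^2 .
\]
The sum is always at most $n^3$. If $W$ is tame up to $n$, it is at most
$4\kappa\gamma^2Q$ by Proposition~\ref{prop:influence}(2). By
Lemma~\ref{lem:average} and Proposition~\ref{prop:tame},
\[
 V(v)\lesssim\frac{\kappa^2\gamma^2}\eta\,\ip v{(\tau\Sigma+I)^{-1}v}+n^{-3}.
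\]
Finally, $\be\ip x{(\tau\Sigma+I)^{-1}x}=\mathcal N(1/\tau)/\tau$ and
$\gamma^2/(\eta\tau)=k^2/(2T)$. Substituting into \eqref{eq:biasvar} gives the
second bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:speedup}]
In (1), we have $\gamma\le\gamma_{\max}$ and $k\ge\log_2(T^2)$, so $\gamma$ is
admissible. Up to a constant, Theorem~\ref{thm:risk} bounds the excess risk by
\[
 \frac{kB^2}{\gamma T}+\frac\gamma M
 \le2B\sqrt{\frac k{MT}}+\frac{C_0\kappa k^3B^2\log(kT^2)}T .
\]
In (2), $k$ is fixed, $\gamma\le B\sqrt k\,T^{-\alpha/2}$, and $k\alpha/2\ge5/2$.
Both conditions in \eqref{eq:admissible} therefore hold for large $T$. The left
side of the display then equals $2B\sqrt{k/(MT)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:capacity}]
The condition on $M$ gives $\gamma\le kN^{-\alpha}$. Since $k\alpha\ge3$ and
$\sqrt N\le T\le N$, the step size is admissible for large $N$. We have
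$\tau=N^{1/(1+\beta)}$. The inequality $u/(1+u)\le u^\beta$ gives
$\mathcal N(1/\tau)\le\tau^\beta\Tr(\Sigma^\beta)$, and Theorem~\ref{thm:risk}
yields the claim.
\end{proof}

\appendix

\section{Proof of Proposition~\ref{prop:law}}\label{app:law}

On the unit circle, let
\[
 \Phi(\zeta)=|1+\zeta+\dots+\zeta^{k-1}|^2=\sum_{|l|<k}(k-|l|)\zeta^l .
\]
For $0\le m\le k$, the mean of $\Phi(\zeta)\zeta^m$ over the $2k$-th roots of
unity is $k-m$. The function $\Phi$ equals $k^2$ at $\zeta=1$, vanishes at the
other roots of $\zeta^k=1$, and equals $4/|1-\zeta|^2$ at the roots of
$\zeta^k=-1$. Therefore
\[
 \sum_{\zeta^k=-1}\frac{4\,\zeta^m}{k^2|1-\zeta|^2}=1-\frac{2m}k
 \qquad(0\le m\le k).
\]
The case $m=0$ shows that \eqref{eq:law} is a probability law. For $1\le p\le k$,
\[
 \be[\omega^p]=\sum_{m=0}^p(-1)^m\binom pm\Big(1-\frac{2m}k\Big).
\]
Up to sign, this is the $p$-th difference of an affine function. It equals $2/k$
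for $p=1$, and $0$ for $p\ge2$. Finally, $|1-\zeta|^2=2\re(1-\zeta)$ on the unit
circle, and $2\ge|1-\zeta|\ge2\sin(\pi/(2k))\ge2/k$ when $\zeta^k=-1$. \qed

\section{Proofs for Section~\ref{sec:logistic}}\label{app:logistic}

Write $\sigma(u)=(1+e^{-u})^{-1}$.

\begin{proof}[Proof of Proposition~\ref{prop:logistic}]
The derivative $\ell'(u,y)$ is $\sigma(u)$ for $y=0$ and $-\sigma(-u)$ for $y=1$.
Let $u=a+\mathrm ib$ with $|b|<1$. Then $\re e^{\pm u}>0$, so $\ell'$ is
holomorphic on this strip and $|\ell'|\le1$. We have
$\ell''=1/(4\cosh^2(u/2))$ and $\ell'''/\ell''=-\tanh(u/2)$. Therefore
\[
 |\ell''|=\frac1{2(\cosh a+\cos b)}\le\frac12,\qquad
 \Big|\frac{\ell'''}{\ell''}\Big|^2=\frac{\cosh a-\cos b}{\cosh a+\cos b}\le1 .
\]
On $U$, we have $2(\cosh a+\cos b)\le e^{2B+1}+3\le6e^{2B}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $d=\lceil(B^2N)^{\beta/(1+\beta)}\rceil$, $p=d^{-1/\beta}$ and
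$a=B/\sqrt d\le1$. Let $x$ equal each of $d$ orthonormal vectors with probability
$p$, and $0$ otherwise. Then $\Tr(\Sigma^\beta)=1$. Draw the coordinates of
$w^\dagger$ along these vectors uniformly from $\{\pm a\}^d$, and let
$\bp(y=1\mid x)=\sigma(\ip{w^\dagger}x)$.

If two parameters differ in one sign, the Kullback--Leibler divergence between
the laws of the $N$ samples is $Np\,a\tanh(a/2)\le Npa^2/2\le1/2$. By Pinsker's
inequality, their total variation distance is at most $1/2$. So each coordinate
of $\widetilde w$ fails to have the correct strict sign with probability at least
$1/4$. By Pinsker's inequality again, such a coordinate adds at least
$2p(\sigma(a)-\frac12)^2\ge pa^2/10$ to the excess risk. Averaged over
$w^\dagger$, the expected excess risk is thus at least $pB^2/40$. It remains to
note that $p\ge2^{-1/\beta}(B^2N)^{-1/(1+\beta)}$.
\end{proof}

\end{document}
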